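\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools}
\let\labelindent\relax
\usepackage{enumitem}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\setlist[enumerate]{label=\arabic*), ref=\arabic*)}

\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\M}{\mathsf M}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{\LARGE\bf Turing Completeness of a Single High-Pass Neuron\\ and Undecidability of Its Firing}
\author{Claude}
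\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The High-Pass (HP) neuron is a spiking model in which one sigmoid is fed back through one linear filter.
For a first-order filter, its firing threshold and its frequency-current (FI) curve are given by explicit formulas, whose extension to higher orders has been left open.
This paper shows that no computable extension can cover all orders, because a single HP neuron can run any program.
We consider smooth saturating sigmoids with mild shape conditions, such as $\tanh(2v)$, a sufficiently low constant input, and stable filters with gain 0 at zero frequency and gain 1 at infinite frequency.
For one finely tuned resonant filter, the neuron executes the program encoded in its initial state, and it fires if and only if the program halts.
The result holds for the causal model, where firing is then sustained, and for the first spike in the singular limit.
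Under a rationality condition that $\tanh(2v)$ meets at suitable inputs, the filter has rational coefficients.
It is then also undecidable, given such a filter, whether small current steps from rest to the onset of instability make the neuron fire.
In control terms, a continuous-time Lur'e system with a stable linear part and a single $\tanh$ nonlinearity can have an undecidable basin of attraction.
\end{abstract}

\section{Introduction}

Whether a neuron fires, and at which rate, are the two questions answered by its threshold and its frequency-current (FI) curve.
Reduced neuron models are valued largely because they answer these questions without simulation.
The \emph{High-Pass (HP) model}, a sigmoid in positive feedback with a high-pass filter, is a recent example.
For a first-order filter, Fernandez Lorden et al.~\cite{fi} reduce its FI curve to two integrals and read the type of its onset from the local shape of the sigmoid.
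Bainier et al.~\cite{threshold} reduce its threshold to one inequality between the input and the filter state.
Both papers ask for a theory of higher-order filters, which are expected to recover further neuronal behaviors~\cite{behaviours} and can make rest and firing coexist~\cite{bursting}.
The first also proposes HP neurons as computational primitives.
Since the model has only one static nonlinearity, one may hope for a frequency-domain test that works at every order.

We show that no such test exists, because one HP neuron is already a universal computer.
Fix a smooth saturating sigmoid as in Definition~\ref{def:sigmoid}, for instance $\tanh(2v)$, and a sufficiently low input $u$.
Our main contribution, Theorem~\ref{thm:turing}, is a stable filter for which the neuron simulates a given counter machine in its subthreshold oscillations.
If the machine runs forever, the neuron returns to rest without a spike.
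If the machine halts, the neuron fires.
When the regularization timescale and the first three derivatives of the sigmoid at $u$ are rational, so are the coefficients of the filter.
The threshold of one fixed neuron is then undecidable (Corollary~\ref{cor:threshold}).
Moreover, the FI curve of the causal model at $u$, measured with small steps from rest, cannot be computed from the filter, even approximately (Theorem~\ref{thm:fi}).
The filters have a large order and exactly tuned resonances.

Universality is known for \emph{networks} of saturated, sigmoidal, or spiking neurons~\cite{siegelmann,kilian,maass}, and it makes the stability of discrete-time saturated systems undecidable~\cite{blondel}.
In continuous time, it is known for hybrid and piecewise-constant systems~\cite{branicky,asarin,henzinger}, polynomial vector fields~\cite{graca,cardona}, and replicator dynamics~\cite{andrade}.
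These constructions use many nonlinear elements, or nonlinearities designed for the purpose.
To our knowledge, universality was not known for an autonomous differential equation with a single prescribed scalar nonlinearity.

The difficulty is that all variables share this nonlinearity, and that no fixed approximation error can be tolerated over an unbounded computation.
We give each variable its own frequency.
The filter then prescribes the leading interactions between the variables exactly, and the remaining errors fade because the oscillations decay as the computation proceeds.
The interaction coefficients come from the harmonic balance of Mees and Chua~\cite{mees}, and prescribing them is close in spirit to the realization of amplitude equations by delay equations~\cite{choi}.
Our machine borrows the two-phase update of Branicky~\cite{branicky} and the encoding of counters by powers of two used in~\cite{henzinger}.

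Section~\ref{sec:prelim} fixes the class of sigmoids and the model of computation.
Section~\ref{sec:motif} presents the HP neuron with a filter of any order.
Section~\ref{sec:ringing} derives its amplitude equations, and Section~\ref{sec:computing} programs them.
Section~\ref{sec:undecidable} states the main results, and Section~\ref{sec:conclusion} discusses their limits.
All proofs are gathered in the Appendix.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm and $\ii$ for the imaginary unit.
A complex number is called rational if its real and imaginary parts are.

\begin{definition}[Regular sigmoid]\label{def:sigmoid}
A function $\sigma\in C^\infty(\R)$ is a regular sigmoid if it has the following properties:
\begin{enumerate}
\item \emph{Single high-gain zone:} There are $a<b$ with $\sigma'>1$ on $(a,b)$ and $0<\sigma'<1$ outside $[a,b]$;
\item \emph{Saturation:} $\sigma'(v)=O(v^{-2})$ as $|v|\to\infty$;
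\item \emph{Convex tail:} $\sigma'''>0$ on some half-line $(-\infty,v_0]$.
\end{enumerate}
\end{definition}

The functions $\tanh(2v)$, $\arctan(2v)$, and $\operatorname{erf}(v)$ are regular sigmoids.
Given an input $u$, we denote by $k_1,k_2,k_3$ the first three derivatives of $\sigma$ at $u$.
The describing function and the mean slope of $\sigma$ at amplitude $A$ are
\begin{align*}
\Gamma(A)&\coloneqq\frac1\pi\int_0^{2\pi}\sigma'(u+A\cos t)\sin^2t\dd t,\\
\bar\Gamma(A)&\coloneqq\frac1{2\pi}\int_0^{2\pi}\sigma'(u+A\cos t)\dd t.
\end{align*}

\begin{lemma}[Operating points]\label{lem:operating}
Let $\sigma$ be a regular sigmoid.
Every sufficiently negative $u$ satisfies $u<a$, $0<k_1<1$, $k_2>0$, and $k_3>0$, and admits an amplitude $A_*>b+1-u$ such that $\Gamma>k_1$ on $(0,A_*)$ and
\[
\Gamma(A_*)=k_1,\qquad \Gamma'(A_*)<0,\qquad \bar\Gamma(A_*)<k_1.
\]
\end{lemma}

We call such an input an \emph{operating point}.
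From now on, a regular sigmoid and an operating point $u$ are fixed.

A \emph{two-counter machine} $\M$ has a state $q\in\{1,\dots,m\}$ and two non-negative integer counters $c_1,c_2$.
Its \emph{situation} $\gamma$ records $q$ and which counters are zero.
The situation determines the next state $q'$ and increments $\iota_1,\iota_2\in\{-1,0,1\}$ of the counters, a zero counter never being decremented.
On input $N$, the machine starts from $(q,c_1,c_2)=(1,N,0)$.
It \emph{halts} if it reaches $q=m$, after which its configuration stays constant.
These machines simulate all Turing machines.
In particular, there is one for which the set of inputs on which it halts is undecidable~\cite[Chapter 14]{minsky}.

\section{The high-pass motif of any order}\label{sec:motif}

A \emph{high-pass filter} is here a real rational function $H(s)$ with poles in the open left half-plane, $H(0)=0$, and $H(\infty)=1$.
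The HP neuron with regularization timescale $\varepsilon\ge0$ is
\begin{equation}\label{eq:neuron}
v=u+\cH(s)\,y,\quad y=\sigma(v),\quad \cH(s)\coloneqq\frac{H(s)}{1+\varepsilon s}.
\end{equation}
For $H(s)=\tau s/(1+\tau s)$ and a constant input, this is the model of~\cite{fi}.
We call the case $\varepsilon>0$ \emph{causal} and the case $\varepsilon=0$ \emph{singular}.
At rest, $v=u$.
We denote by $x$ the state of a realization of $\cH$, measured from rest.

In the causal case, a \emph{spike} is a passage of $v$ from $a$ to $b$.
The \emph{firing rate} is the lower limit, as $t\to\infty$, of the number of spikes in $[0,t]$ divided by $t$.
In the singular case, $\sigma(v)-v$ is an affine function of $x$.
The neuron starts on the branch $v<a$, and its first spike occurs when $v$ reaches the end $a$ of this branch.

It is convenient to move the slope of the sigmoid into the linear block.
With
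\[
w\coloneqq v-u,\qquad \varphi(w)\coloneqq\sigma(u+w)-\sigma(u)-k_1w,
\]
the neuron becomes
\begin{equation}\label{eq:shifted}
w=G(s)\,\varphi(w),\qquad \cH=\frac{G}{1+k_1G}.
\end{equation}
We design $G$ and recover the filter from it.

\section{The amplitude equations}\label{sec:ringing}

Let $\omega_j\coloneqq4^j$ for $1\le j\le n$, and let $\omega_0\ge16\,\omega_n$ be another power of 4.
The sets of \emph{primary} and \emph{secondary} frequencies are
\[
\cP\coloneqq\{\pm\omega_j:0\le j\le n\},\qquad \cQ\coloneqq\cP+\cP.
\]
A sum of at most four elements of $\cP$ vanishes only if they cancel in pairs.
Otherwise, the smallest power with a non-zero net coefficient would have a coefficient divisible by 4, and all four terms would be equal.
Hence $\cP$ and $\cQ$ are disjoint, and each non-zero element of $\cQ$ comes from a unique unordered pair.

Choose $r_\nu=\overline{r_{-\nu}}$ with $\re r_\nu>0$ for $\nu\in\cP$, and real numbers $p_\nu=-p_{-\nu}$ for $\nu\in\cQ$.
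We use the bank of resonators
\begin{equation}\label{eq:G}
\begin{aligned}
G(s)={}&\sum_{\nu\in\cP}\frac{\eta r_\nu}{s-\ii\nu}+\sum_{\nu\in\cQ}\frac{\eta g_\nu}{s-\ii\nu+\eta}\\
&+\frac1{1-k_1}\,\frac{\tau s}{1+\tau s},
\end{aligned}
\end{equation}
with $\eta>0$.
We take $\tau=0$ in the causal case and $0<\tau\le\eta$ in the singular case.
The gains $g_\nu$ are defined by
\begin{equation}\label{eq:interp}
G(\ii\nu)=\ii p_\nu\quad\text{for all }\nu\in\cQ.
\end{equation}

\begin{lemma}[Realizability]\label{lem:realize}
For small $\eta$, and then small $\tau$, the system \eqref{eq:interp} has a unique solution $g_\nu=\ii p_\nu+O(\eta)$.
The loop \eqref{eq:shifted} is then an HP neuron \eqref{eq:neuron}, after a rescaling of time in the causal case.
If $\varepsilon$, $k_1$, $r_\nu$, $p_\nu$, $\eta$, and $\tau$ are rational, so are the coefficients of $H$.
\end{lemma}

In state-space form, with $z_{-\nu}=\bar z_\nu$, the loop reads
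\begin{equation}\label{e:state}
\begin{aligned}
\dot z_\nu&=\ii\nu z_\nu+\eta r_\nu\varphi(w),&&\nu\in\cP,\\
\dot z_\nu&=(\ii\nu-\eta)z_\nu+\eta g_\nu\varphi(w),&&\nu\in\cQ,
\end{aligned}
\end{equation}
where $w=\sum_\nu z_\nu+\xi$.
In the causal case, $\xi=0$ and $x=z$.
In the singular case, $x=(z,x_f)$, with $\tau\dot x_f=-x_f+\varphi(w)$ and $\xi=(\varphi(w)-x_f)/(1-k_1)$.
The primary modes are undamped at rest, so their powers evolve only through the nonlinearity.

\begin{proposition}[Amplitude equations]\label{prop:amplitude}
Near rest there are smooth coordinates $(\zeta,D)$, equal up to $O(|x|^2)$ to $(z_{\omega_j})_{0\le j\le n}$ and to the non-primary coordinates of $x$, in which
\begin{equation}\label{eq:normal}
\begin{aligned}
\dot\zeta_j&=\zeta_j\Big(\ii\omega_j+\eta\sum_{l=0}^nc_{jl}|\zeta_l|^2\Big)+O(|\zeta|^4+|x||D|),\\
\dot D&=A_sD+O(|\zeta|^4+|x||D|),
\end{aligned}
\end{equation}
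with $A_s$ diagonal and Hurwitz.
With $\delta_{jl}$ the Kronecker symbol, the coefficients $\alpha_{jl}\coloneqq2\re c_{jl}$ are exactly
\begin{equation}\label{eq:alpha}
\begin{aligned}
\alpha_{jl}=(2-\delta_{jl})\big[&k_3\re r_{\omega_j}\\
&-k_2^2\,(p_{\omega_j+\omega_l}+p_{\omega_j-\omega_l})\im r_{\omega_j}\big].
\end{aligned}
\end{equation}
\end{proposition}

To leading order, the powers $I_j\coloneqq|\zeta_j|^2$ thus obey the Lotka-Volterra equations $\dot I_j=\eta I_j\sum_l\alpha_{jl}I_l$.
Exchanging $j$ and $l$ preserves $p_{\omega_j+\omega_l}$ and changes the sign of $p_{\omega_j-\omega_l}$.
If no $r_\nu$ is real, \emph{every} matrix $(\alpha_{jl})$ is therefore obtained for a unique choice of the $p_\nu$.
In this sense, one sigmoid and one filter implement an arbitrary network.

\section{Computing below threshold}\label{sec:computing}

\subsection{A robust machine}

The machine will live in the logarithms of the ratios between the powers $I_1,\dots,I_n$.
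The remainders in \eqref{eq:normal} add offsets to these logarithms, and the offsets never go away.
The next lemma gives a simulation that tolerates them.

\begin{lemma}[Robust simulation]\label{lem:machine}
For every two-counter machine $\M$, there are rational linear forms $\ell_1,\dots,\ell_n$ on $\R^{10}$, rational vectors $\mathbf d_1,\dots,\mathbf d_n$, a set $\cA\subset\{1,\dots,n\}$, and computable rational sequences $\Xi_N\in\R^{10}$ and $T_N>0$, with the following property.
Set
\[
B_{jl}\coloneqq\ell_j(\mathbf d_l),\qquad K\coloneqq4+\max_{j,l}|B_{jl}|.
\]
Let $\pi(T)$ be a continuous positive probability vector on $[T_N,T_{\max})$, and let $\Xi(T)\coloneqq\Xi_N+\int_{T_N}^T\sum_l\pi_l\mathbf d_l$.
Assume that, for all $j$, $l$, and $T$,
\begin{equation}\label{eq:offset}
\big|\ln(\pi_j/\pi_l)-(\ell_j-\ell_l)(\Xi)\big|\le2.
\end{equation}
\begin{enumerate}
\item If $\M$ does not halt on $N$, then $\sum_{j\in\cA}\pi_j\le1/(11K)$ at all times.
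\item If $\M$ halts on $N$ and $T_{\max}=\infty$, then $\sum_{j\in\cA}\pi_j\ge1/2$ on intervals $[T,2T]$ with $T$ arbitrarily large.
\end{enumerate}
\end{lemma}

\subsection{Programming the filter}

We assign one primary mode to each index of Lemma~\ref{lem:machine} and use mode $0$ as a trigger.
Let $\kappa_l\coloneqq10K$ for $l\in\cA$ and $\kappa_l\coloneqq-K$ otherwise.
Given weights $\lambda_l>0$ and parameters $\beta\ge1$ and $R\ge4$, we set, for $1\le j,l\le n$,
\begin{equation}\label{eq:design}
\begin{aligned}
r_{\omega_j}&=1+\ii,& r_{\omega_0}&=R(1+\ii\beta),\\
\alpha_{jl}&=(B_{jl}-5K)/\lambda_l,&\alpha_{j0}&=2k_3,\\
\alpha_{0l}&=(\kappa_l-5K)/\lambda_l,&\alpha_{00}&=Rk_3.
\end{aligned}
\end{equation}
The terms $-5K$ damp all modes equally.
They leave the ratios unchanged and make the remainders fade.
By \eqref{eq:alpha},
\begin{equation}\label{eq:sideband}
p_{2\omega_0}=0,\qquad p_{\omega_0\pm\omega_l}=\frac{k_3-\alpha_{0l}/(2R)}{2\beta k_2^2},
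\end{equation}
and the values of $p_\nu$ for $|\nu|\le2\omega_n$ do not depend on $\beta$, $R$, or $\omega_0$.

We say that a state $x$ \emph{loads} the input $N$ if, with $J_j\coloneqq|z_{\omega_j}|^2/\lambda_j$ and $J\coloneqq\sum_{j=1}^nJ_j$,
\begin{equation}\label{eq:load}
\begin{gathered}
\big|\ln(J_j/J_l)-(\ell_j-\ell_l)(\Xi_N)\big|<1\quad(1\le j,l\le n),\\
\chi\coloneqq(R-2)k_3|z_{\omega_0}|^2/J<1/2,\\
|z_{\omega_j}|>|x|^{9/8}\quad(0\le j\le n).
\end{gathered}
\end{equation}
We say that $x$ is \emph{$(\epsilon_1,C_1)$-primed} if $0<|z_{\omega_0}|\le\epsilon_1$, if $|z_{\omega_j}|\le\epsilon_1|z_{\omega_0}|$ for $j\ge1$, and if every non-primary coordinate has modulus at most $C_1|z_{\omega_0}|^2$.

\begin{proposition}[Silent computation]\label{prop:silent}
For each neuron given by \eqref{eq:design} and Lemma~\ref{lem:realize}, there is a constant $C_1$ with the following property.
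For every $\epsilon_1>0$ there is $\delta_0>0$, independent of $N$, such that, if $x(0)$ loads $N$ and $|x(0)|<\delta_0$, then:
\begin{enumerate}
\item If $\M$ does not halt on $N$, the neuron never spikes and $x(t)\to0$.
\item If $\M$ halts on $N$, it reaches an $(\epsilon_1,C_1)$-primed state before any spike.
\end{enumerate}
\end{proposition}

A primed state may be extremely close to rest.
It remains to amplify it into actual spikes.

\begin{proposition}[Ignition]\label{prop:ignition}
Fix the weights $\lambda_l$.
Choose successively $\beta$ large enough, $R$ large enough, any admissible $\omega_0$, $\eta$ small enough, and $\tau$ small enough.
For every $C_1$ there is then $\epsilon_1>0$ such that the neuron spikes from every $(\epsilon_1,C_1)$-primed state.
In the causal case, its firing rate is at least $1$.
\end{proposition}

\section{Undecidability of firing}\label{sec:undecidable}

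We say that \emph{the data are rational} if $\varepsilon$, $k_1$, $k_2$, and $k_3$ are.

\subsection{Consequences for the threshold}

\begin{theorem}[Turing completeness]\label{thm:turing}
Consider a regular sigmoid, an operating point $u$, a timescale $\varepsilon\ge0$, and a two-counter machine $\M$.
There are a high-pass filter $H$ and non-empty open sets $\mathcal O_N$ of states of the neuron \eqref{eq:neuron} such that, for every $N$ and every $x(0)\in\mathcal O_N$:
\begin{enumerate}
\item If $\M$ does not halt on $N$, the neuron never spikes and converges to rest.
\item If $\M$ halts on $N$, the neuron spikes. If moreover $\varepsilon>0$, it spikes forever, at a rate of at least $1$.
\end{enumerate}
If the data are rational, then $H$ and the realization of $\cH$ have rational coefficients, and a rational point of $\mathcal O_N$ can be computed from $N$.
\end{theorem}

\begin{corollary}[Undecidable threshold]\label{cor:threshold}
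For rational data, there is a fixed HP neuron with rational filter coefficients for which no algorithm decides whether a rational initial state leads to a spike.
There is also a fixed Lur'e system
\[
\dot x=\mathbf Ax+\mathbf b\,\big(\sigma(u+\mathbf c^\top x)-\sigma(u)\big),
\]
with $\mathbf A,\mathbf b,\mathbf c$ rational and $\mathbf A$ Hurwitz, for which no algorithm decides whether a rational initial state converges to the origin.
\end{corollary}

Thus no finite system of polynomial inequalities with rational coefficients describes the firing states of this neuron, in contrast with the single inequality of~\cite{threshold}.

\subsection{Consequences for the FI curve}

An FI curve is usually measured with current steps.
The neuron rests at an input $u-\delta$, the input is raised to $u$, and the spikes are counted.
This protocol gives no control over the direction of the initial state, so we move the program into the filter.

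\begin{theorem}[Undecidable onset rate]\label{thm:fi}
Fix a regular sigmoid, an operating point $u$, and $\varepsilon\ge0$, with rational data, and fix a two-counter machine $\M$.
There is an algorithm that maps $N$ to a high-pass filter $H_N$ with rational coefficients and the following properties.
Rest is exponentially stable for inputs slightly below $u$ and unstable for inputs slightly above $u$.
For every sufficiently small $\delta>0$, after the step from rest at $u-\delta$ to $u$:
\begin{enumerate}
\item If $\M$ does not halt on $N$, the neuron never spikes.
\item If $\M$ halts on $N$, the neuron spikes, at a rate of at least $1$ if $\varepsilon>0$.
\end{enumerate}
The order of $H_N$ is bounded independently of $N$.
Hence no algorithm decides from the filter whether small steps to $u$ elicit a spike.
For $\varepsilon>0$, none computes the resulting firing rate within an error smaller than $1/2$.
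\end{theorem}

\begin{example}[Standard sigmoids]
The derivatives of $\tanh(2v)$ are integer polynomials in $\tanh(2v)$.
For rational $\varepsilon$, the data are thus rational at every operating point where $\tanh(2u)$ is rational.
For $\arctan(2v)$, they are rational at every rational operating point.
\end{example}

\section{Conclusions and perspectives}\label{sec:conclusion}

Keeping a single static nonlinearity does not keep a neuron model tractable.
The explicit threshold and FI curve of the first-order HP neuron are owed to the low order of its filter.
With the same sigmoid and a stable filter of high order, the neuron can run any program, and predicting its spikes is at least as hard as the halting problem.

The result is a limit on analysis and not a practical way to compute.
The filter order is very large, the simulation is slow, and it uses arbitrarily small amplitudes.
It is robust to the initial state, but we claim no robustness to noise or to errors in the filter coefficients.
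In the causal case, the resonances are fast compared with $1/\varepsilon$, so the sustained firing is not a relaxation oscillation.
In the singular case, we follow the neuron only up to its first spike.

Three questions follow.
What is the smallest filter order at which firing becomes undecidable?
Does it remain so when rest is exponentially stable?
Can one decide whether \emph{all} trajectories return to rest?

\appendix
\subsection{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:operating}]
On $(-\infty,v_0]$, the function $\sigma'$ is positive, strictly convex, and tends to $0$ at $-\infty$.
This gives the signs of $k_1,k_2,k_3$.
Convexity also gives $k_2|u|/2\le\sigma'(u/2)$, which tends to $0$ as $u\to-\infty$.
The tangent to $\sigma'$ at $u$ therefore tends to $0$ uniformly on compact sets.
For very negative $u$, it lies strictly below $\sigma'$ on $(-\infty,b+1]\setminus\{u\}$.
Integrating yields $\Gamma(A)>k_1$ for $0<A\le b+1-u$.

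For $A\ge b+1-u$, we keep only $[a,b]$ in
\begin{equation}\label{eq:Gamma}
\Gamma(A)=\frac2{\pi A^2}\int_{u-A}^{u+A}\sigma'(v)\sqrt{A^2-(v-u)^2}\dd v
\end{equation}
and obtain $\Gamma(A)\ge2(b-a)A^{-3/2}/\pi$.
Since $\sigma'$ is integrable, $\Gamma(A)\to0$ as $A\to\infty$.
So $\Gamma-k_1$ has a first positive zero $A_*>b+1-u$.
Since $k_1=O(u^{-2})$, the lower bound gives $A_*/|u|\to\infty$ as $u\to-\infty$.

Let $S\coloneqq\int_\R\sigma'$.
Dominated convergence in \eqref{eq:Gamma} gives $A_*\Gamma(A_*)\to2S/\pi$.
Similarly,
\[
A_*\bar\Gamma(A_*)=\frac1\pi\int_{u-A_*}^{u+A_*}\frac{\sigma'(v)\dd v}{\sqrt{1-(v-u)^2/A_*^2}}\to\frac S\pi.
\]
Here dominated convergence applies on $|v-u|\le A_*/2$, and the rest contributes $O(1/A_*)$ by saturation.
Hence $\bar\Gamma(A_*)<\Gamma(A_*)=k_1$ for very negative $u$.
Finally, integration by parts gives $\pi A\Gamma(A)=\int_0^{2\pi}\sigma(u+A\cos t)\cos t\dd t$.
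Differentiating gives $A\Gamma'=2(\bar\Gamma-\Gamma)$, so $\Gamma'(A_*)<0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:realize}]
The frequencies are distinct integers, so \eqref{eq:interp} is a linear system of the form $(I+O(\eta))g=\ii p+O(\eta)$.
Its solution is unique, hence satisfies $g_{-\nu}=\bar g_\nu$, and it is rational if the parameters are.
Since $p_0=0$, we have $G(0)=0$.

Let $\tau=0$ and $\cH_0\coloneqq G/(1+k_1G)$.
A state matrix of $\cH_0$ is obtained by replacing $\varphi(w)$ with $-k_1w$ in \eqref{e:state}.
It is an $O(\eta)$ perturbation of $\operatorname{diag}(\ii\nu)$, so its eigenvalues equal its diagonal entries up to $O(\eta^2)$.
Up to this error, their real parts are $-\eta k_1\re r_\nu$ for $\nu\in\cP$ and $-\eta$ for $\nu\in\cQ$.
The matrix is thus Hurwitz.

In the causal case, let $\mu\coloneqq\lim_{s\to\infty}s\cH_0(s)$.
Since $p$ is odd, $\mu=\eta\sum_{\nu\in\cP}\re r_\nu+O(\eta^2)>0$.
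Then $H(s)\coloneqq(1+\varepsilon s)\cH_0(\varepsilon\mu s)$ is a high-pass filter.
One time unit of \eqref{e:state} corresponds to $\varepsilon\mu$ time units of \eqref{eq:neuron}.

In the singular case, $H\coloneqq G/(1+k_1G)$ satisfies $H(0)=0$, and $H(\infty)=1$ because $G(\infty)=1/(1-k_1)$.
As $\tau\to0$, its state matrix has one eigenvalue asymptotic to $-(1-k_1)/\tau$, and the others converge to those above.
So $H$ is stable for small $\tau$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:amplitude}]
Near rest, $w$ is a smooth function of $x$, and the system is $\dot x=L_0x+b_0\varphi(w)$ with $L_0$ diagonal.
We look for a cubic polynomial $x=\mathcal X(\zeta,\bar\zeta)$, with linear part $z_{\omega_j}=\zeta_j$, that solves this equation up to $O(|\zeta|^4)$ when $\zeta$ follows the truncated first line of \eqref{eq:normal}.
Give $\zeta_j$ and $\bar\zeta_j$ the frequencies $\omega_j$ and $-\omega_j$.
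The coefficient in $\mathcal X$ of a monomial of frequency $\nu\notin\cP$ is $(\ii\nu-L_0)^{-1}b_0$ times its coefficient in $\varphi(w)$.

This covers all quadratic monomials.
With $w_1\coloneqq\sum_j(\zeta_j+\bar\zeta_j)$, the quadratic part $w_2$ of $w$ is thus obtained from $k_2w_1^2/2$ by multiplying each monomial by $G(\ii\nu)$.
The only cubic monomials of frequency $\omega_j$ are the $\zeta_j|\zeta_l|^2$.
For them, only the equation of $z_{\omega_j}$ cannot be solved by a choice of $\mathcal X$.
It is satisfied if $c_{jl}$ is $r_{\omega_j}$ times the coefficient of $\zeta_j|\zeta_l|^2$ in $k_2w_1w_2+k_3w_1^3/6$.
Using $G(0)=0$, this gives
\begin{align*}
c_{jl}=\big(1-\tfrac12\delta_{jl}\big)r_{\omega_j}\big[k_3&+k_2^2G(\ii\omega_j+\ii\omega_l)\\
&+k_2^2G(\ii\omega_j-\ii\omega_l)\big],
\end{align*}
and \eqref{eq:alpha} follows from \eqref{eq:interp}.

Now define $\zeta$ by requiring that $x$ and $\mathcal X$ have the same primary coordinates, and let $D$ collect the other coordinates of $x-\mathcal X$.
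At $D=0$, the errors in \eqref{eq:normal} are $O(|\zeta|^4)$ by construction.
Since $L_0$ is diagonal, their dependence on $D$ is $O(|x||D|)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:machine}]
\emph{Construction.}
The \emph{code} of a configuration at scale $L$ is $L\,(1,\,1+q/m,\,2^{-c_1},\,2^{-c_2})$.
To each situation $\gamma$ we associate the linear map
\[
F_\gamma(X)\coloneqq4\big(X_1,\,(1+q'/m)X_1,\,2^{-\iota_1}X_3,\,2^{-\iota_2}X_4\big).
\]
It sends the code at scale $L$ of a configuration in situation $\gamma$ to the code of the next configuration at scale $4L$.
Every coordinate of the code at least doubles.

Write $\Xi=(P,X,Y)\in\R^2\times\R^4\times\R^4$.
We use the following list of linear forms, called \emph{tests}:
\begin{itemize}
\item the clock tests $P_1$ and $P_2$;
\item the situation tests $X_2-(1+(q+\frac12)/m)X_1$ for $1\le q<m$, $X_3-\frac34X_1$, and $X_4-\frac34X_1$;
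\item the ramp tests $F_\gamma(X)_i-Y_i$ and $Y_i-X_i$, for all $\gamma$ and $1\le i\le4$.
\end{itemize}
An index $j$ is an assignment of a sign $j(h)=\pm1$ to each test $h$, and $n$ is the number of assignments.
Set $\ell_j\coloneqq\frac12\sum_hj(h)h$.
Each $j$ \emph{reads} a situation $\gamma(j)$.
Its state is one plus the number of positive signs among the first $m-1$ situation tests, and a counter is zero if its test has a positive sign.

The vector $\mathbf d_j$ has the clock components
\[
\big(\tfrac12j(P_1)-j(P_2),\ j(P_1)+\tfrac12j(P_2)\big).
\]
Its $Y_i$ component is $1$ if $j(P_1)=1$ and $j(F_{\gamma(j)}(X)_i-Y_i)=1$.
Its $X_i$ component is $1$ if $j(P_1)=-1$ and $j(Y_i-X_i)=1$.
These components are $0$ otherwise.
The set $\cA$ consists of the $j$ with $j(P_1)=1$ that read the halting state.

Let $L_N\coloneqq4^{N+N_0}$ and $T_N\coloneqq8L_N$, where $N_0$ is a large integer depending only on $\M$.
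The point $\Xi_N$ has $P=(0,-T_N)$, and $X=Y$ is the code of $(1,N,0)$ at scale $L_N$.
Below, implicit constants depend only on $\M$, and $o(1)$ refers to $N_0\to\infty$, uniformly in $N$.

\emph{Reliability of the tests.}
Call $j$ \emph{correct} at time $T$ if it gives the true sign of every test with $|h(\Xi)|\ge3\ln T$.
If $j$ is not correct, flipping a wrong sign increases $\ell_j(\Xi)$ by at least $3\ln T$, so \eqref{eq:offset} gives $\pi_j\le e^2T^{-3}$.
The incorrect indices thus have total weight $O(T^{-3})$, and over all time they move $\Xi$ by $o(1)$.

\emph{The clock.}
Away from the bands $|P_1|<3\ln T$ and $|P_2|<3\ln T$, all correct indices give $P$ the same velocity.
It is $(\frac32,\frac12)$ in the quadrant $P_1>0>P_2$, and its rotations in the other quadrants.
In one band, and away from the other, every correct velocity has a counterclockwise normal component of at least $\frac12$.
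A band is therefore crossed in time $O(\ln T)$.
Let $\Theta_k$ be the time of the $k$th crossing of an axis and $\Lambda_k\coloneqq|P(\Theta_k)|$, so that $\Theta_0=\Lambda_0=T_N$.
Then
\begin{align*}
\Lambda_{k+1}&=3\Lambda_k+O(\ln\Theta_{k+1}),\\
\Theta_{k+1}-\Theta_k&=2\Lambda_k+O(\ln\Theta_{k+1}).
\end{align*}
By induction, both sequences equal $3^kT_N(1+o(1))$, and $P$ never lies in both bands.
The $k$th turn consists of a \emph{writing} half $[\Theta_{4k},\Theta_{4k+2}]$, where $P_1\ge0$, and a \emph{copying} half $[\Theta_{4k+2},\Theta_{4k+4}]$.
Each half lasts at least $7\cdot81^kT_N$.

\emph{The registers.}
Let $X^k\coloneqq X(\Theta_{4k})$ and $E_k\coloneqq k+\ln T_N$.
We claim that each coordinate of $X^k$ is $1+o(1)$ times that of the code of the $k$th configuration at scale $4^kL_N$, and that $Y(\Theta_{4k})=X^k+O(E_k)$.
This holds for $k=0$.
Assume it up to $k$, and let $\gamma$ be the situation of the $k$th configuration.

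During the writing half and the two adjacent band crossings, $X=X^k+O(E_k)$.
The situation tests then have their intended signs and moduli at least $4^kL_N/(8m)$, far above $3\ln T$.
So all correct indices read $\gamma$.
Outside the band of $P_1$, the coordinate $Y_i$ rises at speed $1-o(1)$ while it is more than $3\ln T$ below $F_\gamma(X)_i$.
Once it is $3\ln T$ above, only incorrect indices move it.
It starts below this target, which is at most $4^kT_N(1+o(1))$, so it has time to reach it.
Hence $Y(\Theta_{4k+2})=F_\gamma(X^k)+O(E_k)$.
The same argument in the copying half, with $X$ rising to $Y$, gives
\[
X^{k+1}=F_\gamma(X^k)+O(E_k)=Y(\Theta_{4k+4})+O(E_k).
\]
Each coordinate of $F_\gamma(X)$ is a multiple of a single coordinate of $X$, so $F_\gamma$ does not amplify relative errors.
Every coordinate of the $k$th code is at least $2^k\sqrt{L_N}$.
The accumulated relative error is thus $O(\sum_kE_k2^{-k}/\sqrt{L_N})=o(1)$, which proves the claim.

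A correct index can have $j(P_1)=1$ only in a writing half or an adjacent band crossing, where it reads the true situation.
If $\M$ never halts, $\cA$ therefore never contains a correct index, and its weight is $O(T^{-3})\le1/(11K)$.
If $\M$ halts, all correct indices belong to $\cA$ during every later writing half, outside the band of $P_1$.
Since $\Theta_{4k+2}/\Theta_{4k}=9+o(1)$, this gives the required intervals.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:silent}]
Let $\delta\coloneqq|x(0)|$.
Constants may depend on the neuron, but not on $\delta$ or $N$.

\emph{Transient.}
By \eqref{eq:normal}, $\frac{\mathrm d}{\mathrm dt}|D|\le-c|D|+C|\zeta|^4$ near rest, with $c>0$.
During a time $O(\ln(1/\delta))$, the state remains $O(\delta)$, each $|\zeta_j|$ changes by $O(\delta^2\ln(1/\delta))$, and $|D|$ falls to $O(\delta^4)$.
Since $|z_{\omega_j}(0)|>\delta^{9/8}$, at the end of this transient we have $|D|\le|\zeta|^3$ and $|\zeta_j|=|z_{\omega_j}(0)|(1+o(1))$ as $\delta\to0$.
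The inequality $|D|\le|\zeta|^3$ then persists near rest.
Indeed, at equality, $|D|$ decreases at a rate of order $|\zeta|^3$, whereas $\frac{\mathrm d}{\mathrm dt}|\zeta|^3=O(|\zeta|^5)$.
The remainder in the equation of $\zeta_j$ is therefore $O(|\zeta|^4)$.

\emph{Fading errors.}
Redefine $J_j$, $J$, and $\chi$ with $\zeta_j$ in place of $z_{\omega_j}$, and let $\pi_j\coloneqq J_j/J$.
Define a new time by $\mathrm dT=\eta J\dd t$, with $T=T_N$ at the end of the transient.
With primes denoting derivatives in $T$, \eqref{eq:normal} and \eqref{eq:design} give
\begin{align}
(\ln J_j)'&=(B\pi)_j-5K+\frac{2\chi}{R-2}+e_j,\label{eq:lnJ}\\
(\ln\chi)'&=\kappa^\top\pi-\pi^\top B\pi+\chi+e_0-\sum_{j=1}^n\pi_je_j.\label{eq:lnchi}
\end{align}
Let $\pi_*\coloneqq\min(\chi,\pi_1,\dots,\pi_n)$.
As long as $\chi$ is bounded, the errors satisfy
\begin{equation}\label{eq:err}
|e_j|\le\frac{C|\zeta|^4}{|\zeta_j|J}\le C'\sqrt{J/\pi_*},\qquad0\le j\le n.
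\end{equation}
At $T_N$, we have $J=O(\delta^2)$ and $1/\pi_*=O(\delta^{-1/4})$ by \eqref{eq:load}.

Suppose that $\chi\le2K$ and that all $|e_j|\le\frac12$.
Since $|B_{jl}|\le K-4$ and $R\ge4$, we get
\[
(\ln J)'\le-2K-2,\qquad(\ln\pi_j)',\ (\ln\chi)'\ge-2K.
\]
So $J/\pi_*$ decays at a rate of at least $2$, and \eqref{eq:err} gives
\begin{equation}\label{eq:fade}
|e_j|\le C\delta^{7/8}e^{-(T-T_N)}.
\end{equation}
For small $\delta$, this is stronger than $|e_j|\le\frac12$.
By continuity, \eqref{eq:fade} holds until $\chi$ reaches $2K$, and the state remains $O(\delta)$ until then.
If $\chi$ never reaches $2K$, then $T\to\infty$ with $t$, because $J$ is bounded below on bounded intervals of $T$.

Since $(B\pi)_j=\ell_j(\Xi)'$, the quantity inside the modulus in \eqref{eq:offset} has derivative $e_j-e_l$.
By \eqref{eq:load} and \eqref{eq:fade}, condition \eqref{eq:offset} holds for small $\delta$.
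Lemma~\ref{lem:machine} thus applies until $\chi$ reaches $2K$.

\emph{No halting.}
In this case $\kappa^\top\pi\le-K+1$, so \eqref{eq:lnchi} gives $(\ln\chi)'\le-1$ while $\chi\le1$.
Hence $\chi<1$ forever and $J\to0$.
The state remains $O(\delta)$ and tends to $0$, so there is no spike.

\emph{Halting.}
Suppose that $\chi<2K$ forever.
On the intervals $[T,2T]$ of Lemma~\ref{lem:machine}, we have $\kappa^\top\pi\ge9K/2$, so $(\ln\chi)'\ge3K$.
Therefore
\[
\ln\chi(2T)\ge\ln\chi(T_N)-2KT+3KT
\]
for arbitrarily large $T$, a contradiction.
So $\chi$ reaches $2K$.
From then on, \eqref{eq:lnchi} gives $(\ln\chi)'\ge3$ for any $\pi$, as long as $|e_j|\le\frac12$.
Any prescribed level $\bar\chi$ is thus reached within a bounded $T$-time, during which $J$ and $\pi_*$ change by bounded factors.
By \eqref{eq:err}, the errors do remain small if $\delta$ is small in terms of $\bar\chi$.
At this time, $|x|=O(\delta)$, $z_{\omega_j}=\zeta_j+O(|\zeta|^2)$, and the non-primary coordinates are at most $C|\zeta|^2$, with $C$ independent of $\bar\chi$.
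Taking $\bar\chi$ large and then $\delta_0$ small gives a primed state.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ignition}]
We work in a fixed ball of the $z$ space that contains the regions defined below.

\emph{The fast variable.}
In the singular case, let $\tilde w\coloneqq\sum_\nu z_\nu$.
Differentiating the definition of $\xi$ gives, while $v<a$,
\[
\tau\big(1-\sigma'(v)\big)\dot\xi=-(1-k_1)\xi+\tau\varphi'(w)\dot{\tilde w}.
\]
For $|\xi|\le1$, the last term is at most $C\tau(|z|^2+|\xi|)$ in modulus.
Since $0<1-\sigma'(v)<1$, there is $C_2$, independent of $\eta$ and $\tau$, such that $|\xi|$ decays at an exponential rate of at least $(1-k_1)/(2\tau)$ whenever $|\xi|\ge C_2\tau|z|^2$.
For small $\tau$, the inequality $|\xi|\le C_2\tau|z|^2$ therefore persists until the first spike.
From a primed state it is reached in a bounded time, which only changes $\epsilon_1$ and $C_1$ by constant factors.
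So we may assume, in both cases, that
\begin{equation}\label{eq:cubic}
\varphi(w)=\varphi(\tilde w)+O(\eta|z|^3).
\end{equation}

\emph{Averaging.}
Let $\Omega\coloneqq\operatorname{diag}(\nu)$.
Let $f(z)$ have components $r_\nu\varphi(\tilde w)$ on $\cP$ and $\ii p_\nu\varphi(\tilde w)$ on $\cQ$.
The mean $\bar f(Z)$ of $e^{-\ii\Omega t}f(e^{\ii\Omega t}Z)$ over $t\in[0,2\pi]$ is obtained by replacing $\varphi(\tilde w)$ with
\[
\Phi_\nu(Z)\coloneqq\frac1{2\pi}\int_0^{2\pi}\varphi\Big(\sum_{\nu'}Z_{\nu'}e^{\ii\nu't}\Big)e^{-\ii\nu t}\dd t.
\]
The change of variables
\[
z=Z+\frac\eta{2\pi}\int_0^{2\pi}t\,e^{-\ii\Omega t}(f-\bar f)(e^{\ii\Omega t}Z)\dd t
\]
replaces $\eta f$ by $\eta\bar f$ in \eqref{e:state}, up to a smooth remainder $O(\eta^2|Z|^2)$ and the error from \eqref{eq:cubic}.
In the primary equations, the quadratic monomials in primary variables are non-resonant, because $\cP\cap\cQ=\emptyset$.
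A further change of size $O(\eta^2|Z|^2)$ removes them from the remainder.

Let $\rho\coloneqq|Z_{\omega_0}|$, let $U$ collect the primary coordinates of frequencies other than $\pm\omega_0$, and let $W$ collect the secondary ones.
With primes now denoting derivatives in $\eta t$, we obtain
\begin{equation}\label{eq:averaged}
\begin{aligned}
Z_\nu'&=(\ii\nu/\eta)Z_\nu+r_\nu\Phi_\nu+\eta\mathcal E_\nu,&&\nu\in\cP,\\
Z_\nu'&=(\ii\nu/\eta-1)Z_\nu+\ii p_\nu\Phi_\nu+\eta\mathcal E_\nu,&&\nu\in\cQ.
\end{aligned}
\end{equation}
Here $\mathcal E_\nu=O(|Z||W|+|Z|^3)$ on $\cP$ and $\mathcal E_\nu=O(|Z|^2)$ on $\cQ$, with constants independent of $\eta$.
The terms $\ii\nu/\eta$ do not affect moduli.

On the \emph{axis} $U=W=0$, we have $\Phi_{\omega_0}=(\Gamma(2\rho)-k_1)Z_{\omega_0}$, and $\Phi_\nu=0$ unless $\nu$ is a multiple of $\omega_0$.
The secondary multiples of $\omega_0$ have $p_\nu=0$.
All bounds on $\Phi$ below use only bounds on the derivatives of $\varphi$, so they do not depend on $\omega_0$.
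We assume $R\ge\max_l|\alpha_{0l}|/(2k_3)$, so that $|p_{\omega_0\pm\omega_l}|\le k_3/(\beta k_2^2)$ by \eqref{eq:sideband}.

\emph{A trapping region.}
By Lemma~\ref{lem:operating}, there are $\Delta\in(0,\frac14)$ and $c>0$ such that $\bar\Gamma-k_1\le-c$ and $\Gamma'<0$ on $[A_*-\Delta,A_*+\Delta]$.
Let $2\rho$ lie in this interval.
The linearization of $\Phi_\nu$ on the axis involves only the frequencies congruent to $\nu$ modulo $\omega_0$.
Its diagonal coefficient is the real number $\bar\Gamma(2\rho)-k_1$, and the others are bounded by $\sup\sigma'$.
Split $W$ into the sidebands $W_2$, of frequencies $\pm\omega_0\pm\omega_l$ with $l\ge1$, and the rest $W_1$.
Then $U$ is coupled only to $W_2$, and each coordinate of $W_1$ either has $p_\nu=0$ or is alone in its congruence class.
For $V\coloneqq|U|^2+|W_1|^2+M|W_2|^2$ with $M\ge1$, \eqref{eq:averaged} gives
\begin{align*}
\tfrac12V'\le{}&-c|U|^2+C|U||W_2|-|W_1|^2-M|W_2|^2\\
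&+\frac{CM}\beta|W_2|\big(|U|+|W_2|\big)+CMV^{3/2}+O(\eta),
\end{align*}
with $C$ independent of $M$, $\beta$, $R$, and $\omega_0$.
Choose $M$, and then $\beta$, so that the quadratic part is negative definite.
We also have
\[
\rho'/R=(\Gamma(2\rho)-k_1)\rho+O(\sqrt V)+O(\eta).
\]
For a small $V_0>0$, independent of $R$ and $\omega_0$, and for small $\eta$, the flow thus points strictly into
\[
\mathcal T\coloneqq\{\,|2\rho-A_*|\le\Delta,\ V\le V_0\,\}.
\]
Reducing $V_0$ and $\eta$, we also have $|v-u-2\re Z_{\omega_0}|<\frac12$ in $\mathcal T$.

\emph{Reaching the region.}
For a small $\theta>0$, consider
\[
\mathcal R\coloneqq\{\,0<2\rho\le A_*-\Delta,\ |U|\le\theta^2\rho,\ |W|\le\theta\rho^2\,\}.
\]
For $\nu\in\cP$, the quadratic part of $\varphi$ contributes $O(|Z||W|)$ to $\Phi_\nu$, and the rest of $\varphi$ has a derivative $O(w^2)$.
In $\mathcal R$, $\Phi_{\omega_0}$ thus differs from its value on the axis by $O(\theta\rho^3)$, and $\Phi_{\omega_j}=O(\rho^3)$.
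For $\nu\in\cQ$, the product $p_\nu\Phi_\nu$ vanishes on the axis, so
\begin{equation}\label{eq:W}
|W|'\le-|W|+C|Z|\big(|U|+|W|\big)+O(\eta|Z|^2).
\end{equation}
Finally, $\Gamma(A)=k_1+k_3A^2/8+O(A^4)$, so $(\Gamma(A)-k_1)/A^2$ has a positive lower bound on $(0,A_*-\Delta]$.
For small $\theta$, and for $\eta$ small in terms of all other parameters, we therefore have in $\mathcal R$
\[
\rho'\ge cR\rho^3,\qquad|U|'\le C\rho^3,
\]
\[
|W|'\le-|W|+\tfrac14\theta\rho^2+C\rho^3,
\]
with new constants $c,C>0$ independent of $\theta$, $R$, and $\omega_0$.
Reduce $\theta$ so that $V\le V_0$ in $\mathcal R$, and take $R>(C+C^2)/(c\theta^2)$.
On the face $|U|=\theta^2\rho$, we get $|U|'<(\theta^2\rho)'$.
On the face $|W|=\theta\rho^2$, we get
\[
|W|'\le-\tfrac12\theta\rho^2+C\rho^3\le\frac{C^2}{2\theta}\rho^4<(\theta\rho^2)'.
\]
A solution in $\mathcal R$ thus stays there until $2\rho=A_*-\Delta$.
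This happens in finite time, and the solution is then in $\mathcal T$.

Now start from a primed state.
Over a bounded time, $|W|$ remains $O(\rho^2)$ and the primary moduli change by $O(\rho^3)$.
If $\epsilon_1$ is small, then $|U|\le\theta^2\rho$ throughout, and \eqref{eq:W} brings $|W|$ below $\theta\rho^2$ in a time that does not depend on $\epsilon_1$.
So the solution enters $\mathcal R$, and then $\mathcal T$.

\emph{Firing.}
In $\mathcal T$, the argument of $Z_{\omega_0}$ grows at the rate $\omega_0+O(\eta)$ in the time $t$.
Since $A_*>b+1-u$, the signal $v$ passes below $a$ and above $b$ at every turn.
In the causal case, the firing rate of \eqref{eq:neuron} is thus at least $\omega_0/(4\pi\varepsilon\mu)$, which exceeds $1$ for small $\eta$ because $\mu=O(\eta)$.
In the singular case, all these estimates hold as long as $v<a$.
They are incompatible with $v<a$ for all time, so $v$ reaches $a$.
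\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:turing}]
Take $\lambda_l=1$ and rational parameters as in Proposition~\ref{prop:ignition}.
Proposition~\ref{prop:silent} gives $C_1$, Proposition~\ref{prop:ignition} then gives $\epsilon_1$, and Proposition~\ref{prop:silent} gives a rational $\delta_0$.
Let $\mathcal O_N$ be the open set of states with $|x|<\delta_0$ that load $N$.
The two propositions give both assertions.

To construct a rational point of $\mathcal O_N$, set the non-primary coordinates to $0$ and choose positive rational primary coordinates that satisfy the first two lines of \eqref{eq:load}.
These lines are invariant under scaling.
Halving the vector sufficiently many times gives the third line and $|x|<\delta_0$.
For rational data, the $p_\nu$ are rational by \eqref{eq:alpha} and \eqref{eq:design}.
Lemma~\ref{lem:realize} then gives a rational filter, and the real and imaginary parts of the coordinates give a rational realization.
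\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:threshold}]
Apply Theorem~\ref{thm:turing} to a machine with an undecidable halting set.
For the second assertion, take $\varepsilon=1$.
The state matrix of $\cH$ is Hurwitz by the proof of Lemma~\ref{lem:realize}, and a state of $\mathcal O_N$ converges to the origin exactly when the machine does not halt on $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fi}]
Let $y_0\coloneqq\sigma(u-\delta)-\sigma(u)\ne0$.
Before the step, the linear block $\cH=G/(1+k_1G)$ is at equilibrium with input $y_0$ and output $0$, so $G$ receives the constant signal $y_0$.
Hence $x(0)$ is $y_0$ times a fixed vector, and
\[
z_{\omega_j}(0)=\ii\eta r_{\omega_j}y_0/\omega_j,\qquad0\le j\le n.
\]
Choose rational weights $\lambda_j$ within a factor $e^{1/3}$ of $\omega_j^{-2}e^{-\ell_j(\Xi_N)}$.
This gives the first line of \eqref{eq:load}.
Choose $\beta$ and $R$ as in Proposition~\ref{prop:ignition}.
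The initial value of $\chi$ is then a known multiple of $\omega_0^{-2}$, so a large $\omega_0$ gives the second line.
Choose $\eta$ and $\tau$ last.
The third line and $|x(0)|<\delta_0$ hold for all small $\delta$, and Propositions~\ref{prop:silent} and~\ref{prop:ignition} give the two assertions.

These choices are effective.
The conditions on the parameters in Proposition~\ref{prop:ignition} are explicit inequalities.
They involve the parameters already chosen and finitely many constants that depend only on $\sigma$ and $u$: bounds on $A_*$, $\Delta$, $\Gamma$, and $\bar\Gamma$, and on a few derivatives of $\sigma$ over a fixed compact interval.
Rational bounds for these constants are built into the algorithm.
The conditions of Lemma~\ref{lem:realize} are checked in exact arithmetic, and $\delta_0$ need not be computed.
The number of modes depends only on $\M$, which bounds the order of $H_N$.

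Finally, at an input $u'$ near $u$, the critical eigenvalues at rest solve $1=(\sigma'(u')-k_1)G(s)$.
They equal $\ii\nu+\eta r_\nu k_2(u'-u)+O((u'-u)^2)$ for $\nu\in\cP$, and the other eigenvalues remain in the left half-plane.
Since $k_2>0$ and $\re r_\nu>0$, rest is stable just below $u$ and unstable just above.
The undecidability claims follow by taking a machine with an undecidable halting set.
\end{proof}

\end{document}
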